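# On neural networks with outputs in a topological vector space and the failure of the simplicial approximation property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous maps into a fixed compact convex subset of a locally convex space can be approximated with a number of latent variables that does not depend on the input space. We prove that this fails without local convexity, even for inputs from Euclidean cubes. For $0\le p<1$ we construct a compact convex set $C\subset L_p$, a number $\varepsilon>0$ and continuous maps $g_k:[0,1]^{d_k}\to C$ such that no continuous $C$-valued $\varepsilon$-approximation of $g_k$ factors through a space of dimension less than $k$. Consequently, $C$ does not have the simplicial approximation property of Kalton, Peck and Roberts. We obtain a similar result for a closed subspace of $\ell_p$, $0<p<1$. We also characterize the compact metric input spaces on which shallow networks are universal for all topological vector spaces of outputs.

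*Mathematics Subject Classifications:* 41A65, 46A16, 46A55, 54F45, 68T07

*Keywords:* feedforward neural network, latent dimension, compact convex set, simplicial approximation property, non-locally convex space, Kolmogorov–Ostrand cover

## 1. Introduction

A network with one hidden layer can take its inputs from any topological space $X$. Following Ismailov [1], one fixes a family $\mathcal A(X)\subset C(X)$ and an activation function $\sigma$, and forms the sums
$$\sum_{i=1}^{r}\sigma\big(w_if_i(x)-\theta_i\big)\,c_i,\qquad f_i\in\mathcal A(X),\quad w_i,\theta_i\in\mathbb R. \tag{1.1}$$
The family has the *$D$-property* if the functions $u\circ f$, with $u\in C(\mathbb R)$ and $f\in\mathcal A(X)$, span a dense subspace of $C(X)$. Density refers to uniform convergence on compact sets. The function $\sigma$ is a *Tauber–Wiener function* if the functions $\sigma(wt-\theta)$ span a dense subspace of each $C[a,b]$. Under these two assumptions, the sums (1.1) with real $c_i$ are dense in $C(X)$ [1, Theorem 2.1]. The case where the $c_i$ lie in an infinite-dimensional space $E$ is left open in [1].

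If $E$ is locally convex, a partition of unity reduces this case to the scalar one, and it gives more than density. Suppose that the targets take values in a compact convex set $C$. Then a single finite net in $C$ supplies the output vectors for all targets, whatever the input space. In particular, the number of quantities passed to the output layer need not grow with the input dimension.

To discuss this property for arbitrary architectures, let $C$ be a convex subset of a metric linear space with translation-invariant distance $\|v-v'\|$. Put $I=[0,1]$, and let $g:I^d\to C$ be continuous. The *latent dimension* $N_\varepsilon(g,C)$ is the least $N$ for which there are a metrizable space $W$ with $\dim W\le N$ and continuous maps
$$\alpha:I^d\to W,\qquad \beta:W\to C,\qquad \max_{x\in I^d}\|g(x)-\beta(\alpha(x))\|<\varepsilon. \tag{1.2}$$
Here $\dim$ is the covering dimension. Clearly $N_\varepsilon(g,C)\le d$. If a continuous $C$-valued network approximates $g$ within $\varepsilon$, then every layer through which all its information passes has width at least $N_\varepsilon(g,C)$. This holds for any depth, features and continuous activations.

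Our main purpose is to show that, for one fixed compact convex set $C\subset L_p$ with $p<1$ and one fixed $\varepsilon$, the numbers $N_\varepsilon(g,C)$ can be unbounded.

This settles a question that arose in fixed point theory. Kalton, Peck and Roberts [6] say that a compact convex set $C$ has the *simplicial approximation property* if for every $\varepsilon>0$ there is a finite-dimensional compact convex set $C_0\subset C$ with the following property: each finite-dimensional simplex in $C$ admits a continuous map into $C_0$ that moves points by less than $\varepsilon$. We show that some compact convex sets lack this property.

**Related literature:** Networks on topological spaces with outputs in $\mathbb R^m$ were studied in [2]. Zappala [3] proved universal approximation theorems for maps between locally convex spaces, and treated non-locally convex spaces under an assumption of finite topological dimension.

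Approximation of compact sets by maps of finite rank goes back to Klee [5], who called a space *admissible* when it is always possible. Cauty [8] constructed a metric linear space that is not an absolute retract and is not admissible. His proof uses Dranishnikov's infinite-dimensional compactum of finite cohomological dimension [12]. The admissibility problem for quasi-Banach spaces is discussed by Cabello Sánchez [4].

Roberts [7] constructed compact convex sets without extreme points, and such sets exist in $L_p$ for $p<1$ (see [6]). His original example was later shown to be an absolute retract [16], so it has the simplicial approximation property. Dobrowolski [11] stated that every compact convex set has this property. His proof elaborates Cauty's argument [9] for Schauder's conjecture, in which a gap was subsequently found. Cauty then approached the conjecture by a different, homological method [10]. Corollary 2.1 below shows that the statement about simplicial approximation in [11] is false. It does not contradict Schauder's conjecture.

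**Comparison with other results:** Our set $C$ is not an absolute retract, and our subspace of $\ell_p$ is not admissible. The theorems are stronger than these statements. Non-admissibility says that one map on an infinite-dimensional compactum cannot be approximated. It leaves open whether all maps on *finite-dimensional* spaces can be compressed to a common dimension. For the compactum underlying Cauty's method they can: by Facts 1 and 2 below, all such maps into it factor approximately through $I^7$.

Adjoining finite-dimensional approximations to that compactum does not suffice, since an early approximation can then serve all the later ones. The main new step, Proposition 2.2, prevents this. We attach rapidly oscillating coordinates to the approximations, in such a way that two of them can stay close together only along paths of small diameter.

Several ingredients come from earlier work. The use of Dranishnikov's compactum is Cauty's idea, and Proposition 2.1 may be regarded as a combinatorial form of his theorem. Lemma 2.2 is a parametrized version of Roberts's needle point construction. The partitions by balls of random radius used there are standard in the theory of metric embeddings. The oscillating coordinates are built on the covers used by Kolmogorov and Ostrand [15] for superpositions.

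## 2. Main results

All vector spaces are real. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. We denote by $L_\omega$ the complete metric linear space of measurable functions on $[0,1]$ for which
$$\|v\|=\int_0^1\omega(|v(s)|)\,ds<\infty .$$
The choices $\omega(t)=t^p$ and $\omega(t)=\min(1,t)$ give $L_p$ and $L_0$. The functional $\|\cdot\|$ is subadditive, and
$$\|bv\|\le\max(1,|b|)\|v\|,\qquad \|v\|\le\omega(\|v\|_{L_1})\le\omega(\|v\|_{L_2}). \tag{2.1}$$
In $\ell_p$, $0<p<1$, we write $\|v\|=\sum|v_i|^p$.

**Theorem 2.1.** *Assume that $\omega(t)/t\to0$ as $t\to\infty$. Then there exist a compact convex set $C\subset L_\omega$, a number $\varepsilon>0$ and continuous maps $g_k:I^{d_k}\to C$ such that*
$$N_\varepsilon(g_k,C)\ge k,\qquad k=1,2,\dots$$

**Theorem 2.2.** *Assume that $0<p<1$. Then there exist a closed subspace $E\subset\ell_p$, a number $\varepsilon>0$ and continuous maps $g_k:I^{d_k}\to E$, with values in one compact subset of $E$, such that $N_\varepsilon(g_k,E)\ge k$ for all $k$.*

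**Remark.** The assumption in Theorem 2.1 is necessary. If $\omega(t)/t$ does not tend to zero, then $L_\omega$ is $L_1$ with its usual topology, and partitions of unity bound $N_\varepsilon(g,C)$ independently of $g$. In both theorems it is essential that the map $\beta$ in (1.2) takes its values in the prescribed set, $C$ or $E$.

The proofs are organized around the following notion. We write $\varrho$ for a metric and $B(y,r)$ for a closed ball. Let $\mathbf n=(n_j)_{j\ge1}$ be a sequence of positive integers, and let $\mathbf r=(r_j)_{j\ge0}$ be a sequence of positive numbers. A nonempty finite set $T$ is *$(\mathbf n,\mathbf r)$-sparse at $x$* if

1. $T\subset B(x,r_0)$;
2. for each $j\ge1$, the set $T$ is a union of at most $n_j$ sets of diameter at most $r_j$.

Let $K$ and $Y$ be subsets of a metric space, with $K$ compact. An *$(\mathbf n,\mathbf r)$-sparse cover of $K$ with nodes in $Y$* is a relatively open cover $\{V_y\}_{y\in F}$ of $K$, indexed by a finite set $F\subset Y$, such that
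$$T(x)=\{y\in F:x\in V_y\}$$
is $(\mathbf n,\mathbf r)$-sparse at $x$ for every $x\in K$. Its *order* is $\max_x|T(x)|$.

Propositions 2.1 and 2.2 produce finite-dimensional sets whose sparse covers must have large order. Propositions 2.3 and 2.4 construct output spaces in which every good approximation yields a sparse cover. We start with two known facts.

*Fact 1.* There are an infinite-dimensional compact metric space $M$ and a continuous surjection $\varphi:I^7\to M$, each fibre of which is contractible in every one of its neighbourhoods.

Dranishnikov [12] constructed an infinite-dimensional compactum of integral cohomological dimension three. By the Edwards–Walsh theorem [13], it is a cell-like image of a three-dimensional compactum. Embedding the latter in $I^7$ and collapsing the fibres gives $\varphi$.

*Fact 2.* Let $\psi$ be a continuous map of a compact polyhedron $A$ onto a subset $B$ of a metric space $H$. Assume that each fibre is contractible in every one of its neighbourhoods. Then for every integer $m\ge0$ and every $\eta>0$ there is $\rho>0$ with the following property. If $W$ is compact metric, $\dim W\le m$, and a continuous map $g:W\to H$ takes values within $\rho$ of $B$, then there is a continuous $\tilde g:W\to A$ with $\varrho(\psi\tilde g,g)\le\eta$.

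This is the usual approximate lifting property (see [14]), and we recall the argument. A contraction of a fibre in an open subset of $A$ extends to a neighbourhood of that fibre. By compactness we can therefore choose $\eta/2=a_m\ge\dots\ge a_0>0$ so that the preimage of a set of diameter at most $2a_i$ contracts in the preimage of a set of diameter at most $a_{i+1}$.

Put $\rho=a_0/4$. Take a finite open cover of $W$, of order at most $m+1$, whose members have $g$-images of diameter at most $\rho$. To each member assign a point of $A$ whose $\psi$-image is within $2\rho$ of all values of $g$ on that member. Extend this assignment over the nerve, skeleton by skeleton, so that each $i$-simplex has $\psi$-image of diameter at most $a_i$. The composition with a canonical map of $W$ to the nerve is $\tilde g$.

**Proposition 2.1.** *For every $\mathbf n$ there is $\mathbf r$ such that $M$ has no $(\mathbf n,\mathbf r)$-sparse cover with nodes in $M$.*

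**Proof.** We may assume that $\mathbf n$ is strictly increasing. Put $n_0=1$. Let $A_j$ and $B_j$ be the spaces of probability measures supported on at most $n_j$ points of $I^7$ and of $M$, respectively. We use the Kantorovich metric on measures. The moments of degree at most $2n_j$ embed $A_j$ as a compact semialgebraic set, so $A_j$ is a compact polyhedron.

We check that $\varphi_*:A_j\to B_j$ satisfies the assumption of Fact 2. Any neighbourhood of the fibre over $\mu=\sum a_i\delta_{x_i}$ contains $\varphi_*^{-1}(B(\mu,\gamma))$ for some $\gamma>0$. Contract each $\varphi^{-1}(x_i)$ inside $\varphi^{-1}(B(x_i,\gamma))$. Pushing measures forward along these contractions contracts the fibre in the given neighbourhood.

Since $\dim M=\infty$, Alexandroff's theorem on $\varepsilon$-maps [17] gives $\eta_0>0$ such that no continuous map $M\to I^7$ has all fibres of diameter at most $6\eta_0$. Given $\eta_j$, apply Fact 2 to $A_j\to B_j$, with $H$ the space of all probability measures on $M$, $m=\dim A_{j+1}$ and $\eta=\eta_j$. Call the resulting number $\rho_j$, and put $\eta_{j+1}=\min(\rho_j/3,\eta_j/2)$. Let $r_j=\eta_{j+1}$.

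Suppose that a sparse cover $\{V_y\}_{y\in F}$ exists. A subordinate partition of unity gives measures $\mu_x=\sum w_y(x)\delta_y$ with
$$\varrho(\mu_x,\delta_x)\le r_0,\qquad \operatorname{dist}(\mu_x,B_j)\le r_j\quad(j\ge0).$$
Choose $J$ with $n_J\ge|F|$. Lifting the points of $F$ to $I^7$ gives a continuous $h_J:M\to A_J$ with $\varphi_*h_J(x)=\mu_x$. By downward induction we construct continuous maps $h_j:M\to A_j$ with
$$\varrho(\varphi_*h_j(x),\mu_x)\le2\eta_j .$$
On $W=h_{j+1}(M)$, the map $\varphi_*$ takes values within $2\eta_{j+1}+r_j\le\rho_j$ of $B_j$. Fact 2 provides $\tilde g:W\to A_j$. The map $h_j=\tilde g\circ h_{j+1}$ has error at most $\eta_j+2\eta_{j+1}\le2\eta_j$.

Finally, $h_0:M\to A_0=I^7$ satisfies $\varrho(\varphi h_0(x),x)\le3\eta_0$. Its fibres have diameter at most $6\eta_0$, which is a contradiction. $\square$

We next construct the oscillating coordinates. Given $d$ and positive numbers $\delta_1,\delta_2,\dots$, define a distance on $S=\mathbb N\times I^d$ by
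$$D\big((l,u),(l',u')\big)=\begin{cases}\varrho(u,u')/\delta_l,& l=l',\\ \infty,& l\ne l'.\end{cases} \tag{2.2}$$
We write $|\cdot|$ for the maximum norm in $\mathbb C^{2d+2}$.

**Lemma 2.1.** *There is a bounded continuous map $t:S\to\mathbb C^{2d+2}$ such that every path $(x(s),x'(s))$, $0\le s\le1$, in the open set*
$$O=\{(x,x')\in S\times S:\ D(x,x')>1,\ |t(x)-t(x')|<1/10\}$$
*satisfies $D(x(0),x(1))\le1$.*

**Proof.** The cube $I^d$ has arbitrarily fine finite open covers that split into $d+1$ families of pairwise disjoint sets [15]. Hence $S$ has a locally finite open cover $\mathcal U_0\cup\dots\cup\mathcal U_d$ by sets of $D$-diameter at most $1$, where each $\mathcal U_q$ is a disjoint family. Choose continuous functions $\chi_U:S\to[0,1]$, vanishing outside $U$, so that the sets $\{\chi_U=1\}$ cover $S$. Assign to the sets $U$ distinct numbers $m_U$ of the form $100\cdot2^\nu$, $\nu\in\mathbb N$. Put
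$$a_q=\sum_{U\in\mathcal U_q}\chi_U,\qquad b_q=\sum_{U\in\mathcal U_q}m_U\chi_U,\qquad t=\big(a_q,e^{ib_q}\big)_{q=0}^{d}.$$

Given a path in $O$, choose $q$ and $U\in\mathcal U_q$ with $\chi_U(x(0))=1$. It is enough to show that $x(s)$ stays in $U$. Suppose that it does not, and let $s_1$ be the first time at which $\chi_U(x(s))=1/2$.

On $[0,s_1]$ we have $a_q(x'(s))>0$, so $x'(s)$ stays in a single set $U'\in\mathcal U_q$. Since $D(x(s),x'(s))>1$, we have $U'\ne U$. Write $m=m_U$ and $m'=m_{U'}$. Then on $[0,s_1]$,
$$b_q(x(s))-b_q(x'(s))=(m-m')\,a_q(x(s))+m'\zeta(s),\qquad|\zeta(s)|<1/10 .$$
Since $|m-m'|\ge m'/2$, the values of this function at $0$ and $s_1$ differ by at least $m'/4-m'/5\ge5$. On the other hand, $|e^{ib_q(x(s))}-e^{ib_q(x'(s))}|<1/10$ for all $s$. By continuity, the function therefore stays in an interval of length less than $1$. This contradiction proves the lemma. $\square$

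**Proposition 2.2.** *For every $\mathbf n$ there exist a sequence $\mathbf r$, a compact metric space $Z$ and compact sets $K_k\subset P_k\subset I^{d_k}$, $k\ge1$, with the following properties.*

1. *$P_k$ is a neighbourhood of $K_k$ in $I^{d_k}$.*
2. *The disjoint union $Y=\bigcup_k\{k\}\times P_k$ is a dense subspace of $Z$.*
3. *Every $(\mathbf n,\mathbf r)$-sparse cover of $\{k\}\times K_k$ with nodes in $Y$ has order greater than $k$.*

**Proof.** *Step 1. The sets $K_k$ and $P_k$.* Embed $M$ in the Hilbert cube with the metric $\varrho(u,v)=\max_i2^{-i}|u_i-v_i|$. Regard $I^d$ as the face on which all coordinates after the $d$-th vanish. Put
$$n_j'=n_j+j+\sum_{i=1}^{j}n_i^2 .$$
By Proposition 2.1 there are $\eta_0\ge\eta_1\ge\dots>0$ such that, with $r_j'=7\eta_j$, the space $M$ has no $(\mathbf n',\mathbf r')$-sparse cover with nodes in $M$.

Choose $d_0<d_1<\cdots$ with $2^{-d_j}\le\eta_j$, and let $\pi_j$ be the projection onto $I^{d_j}$. Let $K_k=\pi_k(M)$, and let $P_k$ be the closed $\eta_k$-neighbourhood of $K_k$ in $I^{d_k}$. We write points of $Y$ as $y=(l(y),u(y))$. Then
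$$\operatorname{dist}(u(y),M)\le2\eta_{l(y)}. \tag{2.3}$$

*Step 2. The space $Z$.* For $j=0,1,\dots$ we choose numbers $0<\delta_{j,l}\le\eta_j$, $l\ge1$. They define a distance $D_j$ on $S_j=\mathbb N\times I^{d_j}$ by (2.2), and Lemma 2.1 then gives $t_j$ and $O_j$. Having made the choice for $j$, we take $\delta_{j+1,l}\le\delta_{j,l}/3$ so small that
$$|t_j(l,u)-t_j(l,v)|\le1/40\quad\text{if }u,v\in I^{d_j},\ \varrho(u,v)\le3\delta_{j+1,l}. \tag{2.4}$$
We evaluate $t_j$ and $D_j$ on $Y$ through the projection $y\mapsto(l(y),\pi_ju(y))\in S_j$.

Call a pair $(y,y')\in Y\times Y$ a *$j$-coincidence* if
$$l(y),\,l(y')\ge j,\qquad D_j(y,y')>3,\qquad|t_j(y)-t_j(y')|<1/20 .$$
Its projection lies in some path component $c$ of $O_j$, and we say that the pair *belongs to $c$*. The path components of $O_j$ are open. The following stability property will be used for counting.

(A) *If $(y,y')$ and $(z,z')$ are $j$-coincidences with $D_{j+1}(y,z)\le3$ and $D_{j+1}(y',z')\le3$, then they belong to the same component.*

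Indeed, join their projections by a straight segment in $S_j\times S_j$. Each entry moves by at most $1$ in the distance $D_j$. By (2.4), its $t_j$-value changes by at most $1/40$. So the segment lies in $O_j$.

Let $Z$ be the closure of $Y$ under the embedding
$$y\mapsto\big(1/l(y),\,u(y),\,t_0(y),\,t_1(y),\dots\big)$$
into a countable product of compact metric spaces. Fix a metric $\varrho_Z$ on $Z$. By uniform continuity of the coordinates, there are $r_j>0$ such that, for $y,y'\in Y$, the inequality $\varrho_Z(y,y')\le r_j$ implies the following:

- $\varrho(u(y),u(y'))\le\eta_j$;
- $|t_j(y)-t_j(y')|<1/20$;
- $D_j(y,y')\le3$ whenever $\min(l(y),l(y'))<j$.

The last requirement can be met because it concerns only finitely many of the sets $\{l\}\times P_l$, and the first coordinate separates each of them from all the others. We obtain an alternative.

(B) *If $\varrho_Z(y,y')\le r_j$, then either $D_j(y,y')\le3$ or $(y,y')$ is a $j$-coincidence.*

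*Step 3. A new cover.* Suppose that $K=\{k\}\times K_k$ has an $(\mathbf n,\mathbf r)$-sparse cover $\{V_y\}_{y\in F}$, $F\subset Y$, of order at most $k$. We shall convert it into an $(\mathbf n',\mathbf r')$-sparse cover of $M$.

Choose continuous functions $w_y\ge0$ on $K$ with $V_y=\{w_y>0\}$. For $j\ge1$ and a component $c$ of $O_j$, put
$$s_{j,c}(x)=\max\,\min\big(w_y(x),w_{y'}(x)\big),\qquad s_j(x)=\max_cs_{j,c}(x).$$
The first maximum is over the $j$-coincidences $(y,y')\in F\times F$ belonging to $c$, and it is zero if there are none. These functions are continuous, and $s_j\equiv0$ when $j>\max_{y\in F}l(y)$.

For $j\ge1$ define the open sets
$$G_{j,c}=\{x\in K:\ s_{j,c}(x)>s_{j+1}(x)\}.$$
If $y\in T(x)$ and $l(y)\ne k$, then $(x,y)$ is a $0$-coincidence by (B). For a component $c$ of $O_0$ we may therefore define the open set
$$G_{0,c}=\{x\in K:\ \text{for some }y\in F\text{ with }l(y)\ne k,\ w_y(x)>s_1(x)\text{ and }(x,y)\text{ belongs to }c\}.$$

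The sets $G_{j,c}$, together with the sets $V_y$ for which $l(y)=k$, cover $K$. To see this, take $x\in K$ and $y\in T(x)$, and assume that $l(y)\ne k$. If $s_1(x)=0$, then $x$ lies in some $G_{0,c}$. If $s_1(x)>0$, then $s_j(x)>s_{j+1}(x)$ for some $j\ge1$, and $x$ lies in some $G_{j,c}$.

We claim that for every $x\in K$ and every $j\ge0$,
$$\#\{c:\ x\in G_{j,c}\}\le n_{j+1}^2 . \tag{2.5}$$
Let $T'=\{y\in F:w_y(x)>s_{j+1}(x)\}\subset T(x)$. By the definition of $s_{j+1}$, no pair of points of $T'$ is a $(j+1)$-coincidence. By sparseness, $T'$ is a union of at most $n_{j+1}$ sets of $\varrho_Z$-diameter at most $r_{j+1}$. By (B), each of these sets has $D_{j+1}$-diameter at most $3$.

If $x\in G_{j,c}$ and $j\ge1$, then some $j$-coincidence in $T'\times T'$ belongs to $c$. By (A), the component $c$ is determined by the two sets containing its entries. For $j=0$ the same argument applies to pairs in $\{x\}\times T'$. This proves (2.5).

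*Step 4. New nodes in $M$.* For each nonempty $G_{j,c}$, fix a $j$-coincidence $(y,y')$ belonging to $c$. Since $l(y)\ge j$, by (2.3) there is $z_{j,c}\in M$ within $2\eta_j$ of $u(y)$.

Let $(\tilde y,\tilde y')$ be any other $j$-coincidence belonging to $c$. Lemma 2.1 gives $D_j(y,\tilde y)\le1$. Since $\delta_{j,l}\le\eta_j$ and $2^{-d_j}\le\eta_j$, it follows that $\varrho(u(y),u(\tilde y))\le\eta_j$. Consequently, for $x\in G_{j,c}$,
$$\operatorname{dist}\big(z_{j,c},u(T(x))\big)\le3\eta_j\ \text{ if }j\ge1,\qquad\varrho(z_{0,c},u(x))\le3\eta_0\ \text{ if }j=0. \tag{2.6}$$
To each $V_y$ with $l(y)=k$ assign a point $z_y\in M$ within $2\eta_k$ of $u(y)$.

Pull the cover of Step 3 back to $M$ by the map $v\mapsto x=(k,\pi_kv)$. Pass to a finite subcover and unite the sets that have the same node. By (2.6), every node whose set contains $v$ is within $3\eta_0+\eta_0+\eta_k<r_0'$ of $v$.

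Now fix $j\ge1$ and divide these nodes into three groups.

- The nodes $z_{i,c}$ with $i<j$ number at most $n_1^2+\dots+n_j^2$, by (2.5).
- If $k<j$, the nodes $z_y$ number at most $k<j$, by the assumption on the order.
- All remaining nodes are within $3\eta_j$ of $u(T(x))$. The latter is a union of at most $n_j$ sets of diameter at most $\eta_j$. So these nodes form at most $n_j$ sets of diameter at most $7\eta_j$.

Altogether we have at most $n_j'$ sets of diameter at most $r_j'$. Thus $M$ has an $(\mathbf n',\mathbf r')$-sparse cover with nodes in $M$, contrary to Step 1. $\square$

We turn to the output spaces. For a finitely supported measure $\mu$ we write $\mu(f)=\sum_y\mu(\{y\})f(y)$. On any probability space we put $\|v\|=\mathbb E\,\omega(|v|)$.

**Lemma 2.2.** *Assume that $\omega(t)/t\to0$. For every $\gamma>0$ there are $\tau>0$ and $b\ge1$ with the following property. For every compact metric space $Z$ and every $r>0$ there is a continuous map $\xi:Z\to L_2[0,1]$ such that:*

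1. *$0\le\xi(y)\le b$ and $\|\xi(y)\|\le\gamma$ for all $y$;*
2. *for each finitely supported probability measure $\mu$ on $Z$ there is a function $\lambda:Z\to[0,1]$, equal to $1$ at every $y$ with $\mu(B(y,r))\le\tau$, for which*
$$\|\mu(v\xi)-\mu(v\lambda)\|\le\gamma\quad\text{for all }v:Z\to[-1,1].$$

**Proof.** Choose an integer $m$ with $\omega(m^{-1/2})\le\gamma/4$. Put $\tau_0=1$. For $i=1,\dots,m$ choose first $q_i\in(0,1)$ and then $\tau_i\in(0,\tau_{i-1})$ so that
$$q_i\,\omega(1/q_i)\le\frac{\gamma\tau_{i-1}}{4m},\qquad\omega\big(\sqrt{\tau_i/q_i}\big)\le\frac{\gamma}{4m}.$$
Let $\tau=\tau_m$ and $b=\max_i1/q_i$. These numbers do not depend on $Z$ or $r$.

Take an $r/4$-net $z_1,\dots,z_R$ in $Z$ and a random number $s$ uniformly distributed in $[r/4,r/2]$. Let $\kappa(y)$ be the least $\nu$ with $\varrho(y,z_\nu)\le s$. The level sets of $\kappa$, which we call cells, have diameter at most $r$. Moreover,
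$$\mathbb P\big(\kappa(y)\ne\kappa(y')\big)\le4R\varrho(y,y')/r .$$
Take copies $\kappa_1,\dots,\kappa_m$ of $\kappa$ and Bernoulli variables $e_{i,\nu}$ with mean $q_i$, all independent and defined on $[0,1]$. Put
$$\xi(y)=\frac1m\sum_{i=1}^m\frac{e_{i,\kappa_i(y)}}{q_i}.$$
This map is continuous into $L_2$. Property 1 holds because $\|\xi(y)\|\le\sum q_i\omega(1/q_i)\le\gamma$.

Let $a_i(y)$ be the $\mu$-measure of the $\kappa_i$-cell containing $y$, and put
$$\lambda(y)=\frac1m\sum_{i=1}^m\mathbb P\big(a_i(y)\le\tau_i\big).$$
Then $\lambda(y)=1$ if $\mu(B(y,r))\le\tau$. Let $v_{i,\nu}$ be the integral of $v$ over the cell $\{\kappa_i=\nu\}$ with respect to $\mu$. Then
$$\mu(v\xi)=\frac1m\sum_{i,\nu}\frac{e_{i,\nu}}{q_i}\,v_{i,\nu}.$$
We split this sum according to the measure of the cell and use (2.1).

For each $i$, fewer than $1/\tau_{i-1}$ cells have measure greater than $\tau_{i-1}$. Their total contribution has $\|\cdot\|$ at most $\sum_iq_i\omega(1/q_i)/\tau_{i-1}\le\gamma/4$.

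The contribution of the cells with measure in $(\tau_i,\tau_{i-1}]$ has $L_1$-norm at most
$$\frac1m\sum_y\mu(\{y\})\sum_{i=1}^m\mathbb P\big(\tau_i<a_i(y)\le\tau_{i-1}\big)\le\frac1m,$$
because the variables $a_i(y)$ have the same distribution and the intervals are disjoint. So this contribution also has $\|\cdot\|\le\gamma/4$.

In the remaining cells, replace $e_{i,\nu}/q_i$ by $1$. For each $i$, the error has conditional second moment at most $\tau_i/q_i$, given $\kappa_i$. Hence the total error has $\|\cdot\|\le\gamma/4$. What remains is an average of $m$ independent variables bounded by $1$, with expectation $\mu(v\lambda)$. Its distance from this expectation is at most $\omega(m^{-1/2})\le\gamma/4$. Adding the four estimates proves property 2. $\square$

The next two propositions provide a map $f$ on $Z$ and a number $\varepsilon>0$ with the following property.

(C) *For every finite $F\subset Z$, one can assign a set $T(\mu)\subset F$ to each measure $\mu$ on $F$ so that the sets $\{\mu:y\in T(\mu)\}$ are open and, for all $x\in Z$,*
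$$\|\mu(f)-f(x)\|<2\varepsilon\ \Longrightarrow\ T(\mu)\text{ is }(\mathbf n,\mathbf r)\text{-sparse at }x .$$

**Proposition 2.3.** *Assume that $\omega(t)/t\to0$. There is a sequence $\mathbf n$, depending only on $\omega$, with the following property. For every compact metric space $Z$ and every $\mathbf r$ there exist a continuous map $f:Z\to L_\omega$ and $\varepsilon>0$ such that the closed convex hull of $f(Z)$ is compact and* (C) *holds for probability measures.*

**Proof.** For $j\ge1$ define recursively $\gamma_j=2^{-j}/(10\,b_1\cdots b_{j-1})$, and let $\tau_j$ and $b_j$ be the constants of Lemma 2.2 for $\gamma_j$. Choose integers $n_j\ge\max(j,1/\tau_j)$.

Given $Z$ and $\mathbf r$, let $\xi_j$ be the map of Lemma 2.2 for $\gamma_j$ and $r=r_j/4$. We let the maps $\xi_j$ depend on different coordinates of $[0,1]^{\mathbb N}$, which is isomorphic to $[0,1]$ as a measure space. Put
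$$h_0(y)=1,\qquad h_j(y)=\prod_{i=1}^j\big(1-\xi_i(y)\big).$$
Each $h_j$ is continuous into $L_2$, and $|h_j(y)|\le b_1\cdots b_j$. By (2.1), $\|h_j(y)-h_{j-1}(y)\|\le2^{-j}/10$. Hence $h_j$ converges uniformly to a continuous map $h:Z\to L_\omega$ with $\|h(y)-1\|\le1/10$.

Let $\mu$ be a finitely supported probability measure, and let $\lambda_j$ be the functions supplied by Lemma 2.2. Put $\Theta_m=\prod_{j>m}(1-\lambda_j)$. These are non-random functions from $Z$ to $[0,1]$, and
$$\mu(h_j\Theta_j)-\mu(h_{j-1}\Theta_{j-1})=\mu\big(h_{j-1}\Theta_j(\lambda_j-\xi_j)\big).$$
Condition on the first $j-1$ coordinates and apply Lemma 2.2 with $v=h_{j-1}\Theta_j/(b_1\cdots b_{j-1})$. The difference then has $\|\cdot\|\le2^{-j}/10$. The same estimate holds if all products defining the functions $\Theta_j$ are truncated at an index $J$. Summing the truncated estimates over $m<j\le J$ and letting $J\to\infty$, we obtain
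$$\|\mu(h)-\mu(h_m\Theta_m)\|\le2^{-m}/10,\qquad m\ge0. \tag{2.7}$$
The point $\mu(h_m\Theta_m)$ lies in the convex hull of $h_m(Z)\cup\{0\}$. This hull is relatively compact in $L_2$, and hence in $L_\omega$. By (2.7), the convex hull of $h(Z)$ is totally bounded.

Take an $r_0/100$-net $z_1,\dots,z_R$ in $Z$ and put
$$f(y)=\big(h(y),\varrho(y,z_1),\dots,\varrho(y,z_R)\big)\in L_\omega\oplus\mathbb R^R .$$
This direct sum embeds as a closed linear subspace of $L_\omega$: use $[0,1/2]$ for the first summand and step functions on $[1/2,1]$ for the second. The closed convex hull of $f(Z)$ is compact.

Choose $\varepsilon$ so small that $\|\mu(f)-f(x)\|<2\varepsilon$ forces $\|\mu(h)-h(x)\|\le1/10$ and an error of at most $r_0/100$ in each of the other $R$ coordinates. Define
$$T(\mu)=\{y\in F:\ \mu(B(y,r_0/2))>1/2,\ \ \mu(B(y,r_j/4))>\tau_j\text{ for }1\le j\le|F|\}.$$
These conditions are open in $\mu$. Suppose that $\|\mu(f)-f(x)\|<2\varepsilon$.

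Using a net point close to $x$, we get $\mu(\varrho(\cdot,x))\le3r_0/100$. Thus $\mu(B(x,r_0/4))\ge0.88$. For $y\in T(\mu)$ the balls $B(y,r_0/2)$ and $B(x,r_0/4)$ must therefore meet, and so $T(\mu)\subset B(x,r_0)$.

By concavity of $\omega$ and (2.7) with $m=0$,
$$1-\mu(\Theta_0)\le\|1-\mu(\Theta_0)\|\le\|1-h(x)\|+\|h(x)-\mu(h)\|+\|\mu(h)-\mu(\Theta_0)\|\le0.3 .$$
Hence some $y\in F\cap B(x,r_0/4)$ has $\Theta_0(y)>0$. For this point $\mu(B(y,r_j/4))>\tau_j$ for every $j\ge1$, and so $y\in T(\mu)$.

Finally, let $1\le j\le|F|$. Points of $T(\mu)$ at mutual distances greater than $r_j/2$ are centres of disjoint balls of measure greater than $\tau_j$. A maximal set of such points has at most $n_j$ elements, and the balls of radius $r_j/2$ about them cover $T(\mu)$. For $j>|F|$ the required decomposition into single points exists because $n_j\ge j$. $\square$

**Proposition 2.4.** *Let $0<p<1$. There is a sequence $\mathbf n$, depending only on $p$, with the following property. For every compact metric space $Z$ and every $\mathbf r$ there exist a continuous map $f:Z\to\ell_p$ and $\varepsilon>0$ such that* (C) *holds for signed measures.*

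**Proof.** Put $A_j=3\cdot2^j$, $a_j=A_j^{1/p}$ and $\tau_0=1/2$. For $j\ge1$ let
$$\tau_j=\frac12\Big(\frac{\tau_{j-1}}{2A_j}\Big)^{1/(1-p)},\qquad\gamma_j=\frac{\tau_j}{2a_{j+1}},\qquad n_j\ge\max(j,1/\gamma_j).$$
Note that $\tau_j\le\tau_{j-1}/2$.

We first construct suitable partitions of unity. Given $s>0$, take an $s/4$-net $z_1,\dots,z_R$ in $Z$, listed with $R\ge2$. Divide $[s/4,s/2]$ into $L=R^2$ equal intervals. Let $\theta_l$ be equal to $1$ to the left of the $l$-th interval, equal to $0$ to its right, and linear on it. Put
$$\phi_{l,\nu}(y)=\theta_l(\varrho(y,z_\nu))\prod_{\nu'<\nu}\big(1-\theta_l(\varrho(y,z_{\nu'}))\big).$$
For each $l$ these functions form a partition of unity with supports of diameter at most $s$. For each $y$, their values lie in $\{0,1\}$ for all but at most $R$ indices $l$. Therefore
$$\frac1L\sum_{l,\nu}\phi_{l,\nu}(y)^p\le2,\qquad\max_{l,\nu}\phi_{l,\nu}(y)=1. \tag{2.8}$$

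Choose such indexed families $\Phi_0,\Phi_1,\dots$ successively, with $\Phi_j$ consisting of $L_j$ partitions whose supports have diameter at most $r_j/4$. Let $H_j$ be the span of the products $\phi_0\cdots\phi_j$, where $\phi_i\in\Phi_i$. It is finite-dimensional and contains $H_{j-1}$ and $\Phi_j$. Since the unit ball of $H_{j-1}$ is equicontinuous, we may also require, for $j\ge1$, that each $u\in H_{j-1}$ with $|u|\le1$ oscillates by at most $\gamma_j$ on the support of each member of $\Phi_j$. Define
$$f(y)=\Big((2^jL_j)^{-1/p}\phi(y)\Big)_{j\ge0,\ \phi\in\Phi_j}.$$
By (2.8), the $j$-th block has $\|\cdot\|\le2^{1-j}$, so $f:Z\to\ell_p$ is continuous.

Choose $\varepsilon\le1/2$ so small that $\|\mu(f)-f(x)\|<2\varepsilon$ forces
$$|\mu(\phi)-\phi(x)|<1/2\quad\text{for all }\phi\in\Phi_0. \tag{2.9}$$
Let $T(\mu)$ consist of those $y\in F$ such that, for each $0\le j\le|F|$, some product $u=\phi_0\cdots\phi_j$ satisfies $u(y)\ne0$ and $|\mu(u)|>\tau_j$. This condition is open in $\mu$.

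Suppose that $\|\mu(f)-f(x)\|<2\varepsilon$. Every block of $\mu(f)$ has $\|\cdot\|\le3$. So for each $j\ge1$, one of the partitions $(\phi_\nu)$ in $\Phi_j$ satisfies
$$\sum_\nu|\mu(\phi_\nu)|^p\le A_j,\qquad\text{and hence}\qquad\sum_\nu|\mu(\phi_\nu)|\le a_j .$$
Discard its zero members and choose points $y_\nu$ with $\phi_\nu(y_\nu)\ne0$. Put $\Lambda_j=\sup\{|\mu(u)|:u\in H_j,\ |u|\le1\}$. If $u\in H_{j-1}$ and $|u|\le1$, then every sum $\sum_\nu\pm(u-u(y_\nu))\phi_\nu$ belongs to $H_j$ and is bounded by $\gamma_j$. Therefore
$$\sum_\nu|\mu(u\phi_\nu)-u(y_\nu)\mu(\phi_\nu)|\le\gamma_j\Lambda_j. \tag{2.10}$$
In particular, $\Lambda_{j-1}\le a_j+\gamma_j\Lambda_j$. The number $\Lambda=\sup_j\Lambda_j/a_{j+1}$ is finite, since $\mu$ has finite total variation. The last inequality gives $\Lambda\le1+\Lambda/2$. Hence $\Lambda\le2$, that is,
$$\gamma_j\Lambda_j\le\tau_j\qquad(j\ge1). \tag{2.11}$$

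We show that $T(\mu)$ is nonempty. By (2.8) and (2.9), some $u_0\in\Phi_0$ has $|\mu(u_0)|>\tau_0$. Suppose that a product $u_{j-1}=\phi_0\cdots\phi_{j-1}$ satisfies $|\mu(u_{j-1})|>\tau_{j-1}$. By (2.10) and (2.11), the numbers $c_\nu=u_{j-1}(y_\nu)\mu(\phi_\nu)$ satisfy
$$\frac{\tau_{j-1}}2<\sum_\nu|c_\nu|\le A_j\max_\nu|c_\nu|^{1-p}.$$
So $|c_\nu|>2\tau_j$ for some $\nu$. By (2.10) and (2.11) again, $u_j=u_{j-1}\phi_\nu$ has $|\mu(u_j)|>\tau_j$. The function $u_{|F|}$ is nonzero at some point of $F$, and this point belongs to $T(\mu)$.

If $y\in T(\mu)$, then by (2.9) some $\phi\in\Phi_0$ is nonzero at both $x$ and $y$. Thus $\varrho(x,y)\le r_0$.

Finally, let $1\le j\le|F|$, and take $m$ points of $T(\mu)$ at mutual distances greater than $r_j/2$. The corresponding products have disjoint supports. Adding them with suitable signs gives $m\tau_j\le\Lambda_j$, so $m\le1/\gamma_j\le n_j$. A maximal set of such points yields the required decomposition. For $j>|F|$ we again use $n_j\ge j$. $\square$

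**Proof of Theorems 2.1 and 2.2.** Take $\mathbf n$ from Proposition 2.3 for the first theorem and from Proposition 2.4 for the second. For this $\mathbf n$, take $Z$, $\mathbf r$, $K_k$, $P_k$ and $Y$ from Proposition 2.2. Then take the corresponding $f$ and $\varepsilon$.

In the first case, let $C$ be the closed convex hull of $f(Z)$, which is compact, and let "measure" mean probability measure. In the second case, let $C=E$ be the closed linear span of $f(Z)$, and let "measure" mean signed measure. In both cases the points $\mu(f)$, with $\mu$ finitely supported in $Y$, are dense in $C$.

Fix $c_0\in C$. Choose continuous functions $\chi_k:I^{d_k}\to[0,1]$, equal to $1$ on $K_k$ and supported in the relative interior of $P_k$. Put
$$g_k(u)=\chi_k(u)f(k,u)+(1-\chi_k(u))c_0\quad\text{for }u\in P_k,$$
and $g_k=c_0$ elsewhere. These maps are continuous. Their values lie in the compact set $\{sf(z)+(1-s)c_0:s\in I,\ z\in Z\}\subset C$.

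Suppose that (1.2) holds for $g_k$ with $\dim W\le k-1$. The compact set $W_0=\alpha(K_k)$ has dimension at most $k-1$. So every finite open cover of $W_0$ has an open shrinking of order at most $k$ [17].

Cover $W_0$ by finitely many sets of the form $\{w:\|\beta(w)-\mu_i(f)\|<\varepsilon/k\}$, where the measures $\mu_i$ are supported in a finite set $F\subset Y$. Take a partition of unity $(\psi_i)$ subordinate to a shrinking of order at most $k$, and put $\mu_w=\sum_i\psi_i(w)\mu_i$. At most $k$ terms are nonzero at each point, so $\|\mu_w(f)-\beta(w)\|\le\varepsilon$. Hence
$$\|\mu_{\alpha(u)}(f)-f(k,u)\|<2\varepsilon,\qquad u\in K_k .$$

By (C), the open sets $\{w\in W_0:y\in T(\mu_w)\}$, $y\in F$, cover $W_0$. Shrink them to a cover of order at most $k$, and pull this cover back by $\alpha$. A nonempty subset of a sparse set is sparse. We have thus obtained an $(\mathbf n,\mathbf r)$-sparse cover of $\{k\}\times K_k$, with nodes in $Y$, of order at most $k$. This contradicts Proposition 2.2, and both theorems follow. $\square$

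We now apply Theorem 2.1 to simplicial approximation. The conclusion remains true even if the approximating set is not required to be convex and is allowed to depend on the simplex.

**Corollary 2.1.** *Let $C$ and $\varepsilon$ be as in Theorem 2.1. For every $N$ there is a finite-dimensional simplex $\Sigma\subset C$ such that every continuous map $h:\Sigma\to C$ moving points by at most $\varepsilon/2$ satisfies $\dim h(\Sigma)>N$. In particular, for every $0\le p<1$, the space $L_p$ contains a compact convex set without the simplicial approximation property.*

**Proof.** Let $k=N+1$. As in the preceding proof, a partition of unity of order at most $d_k+1$ on $I^{d_k}$ gives a map $\tilde g=\sum\psi_ic_i$, with $c_i\in C$, such that $\max\|\tilde g-g_k\|<\varepsilon/2$.

The set $C$ is infinite-dimensional, since otherwise the choice $W=C$ in (1.2) would contradict Theorem 2.1. We can therefore perturb the points $c_i$ within $C$ to make them affinely independent, while keeping the strict inequality. Let $\Sigma$ be their convex hull.

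If $\dim h(\Sigma)\le N$, then $W=h(\Sigma)$, $\alpha=h\circ\tilde g$ and the inclusion $\beta:W\to C$ satisfy (1.2). This gives $N_\varepsilon(g_k,C)\le k-1$, a contradiction. $\square$

Finally, sparse covers describe exactly when the theorem of [1] extends to arbitrary output spaces on a compact metric input space.

**Theorem 2.3.** *Assume that $K$ is a compact metric space, $\mathcal A(K)$ has the $D$-property, $\sigma$ is a continuous Tauber–Wiener function and $0<p<1$. The following statements are equivalent.*

1. *For every topological vector space $E$, the networks* (1.1) *with $c_i\in E$ are uniformly dense in $C(K,E)$.*
2. *The same holds for every closed subspace $E$ of $\ell_p$.*
3. *There is $\mathbf n$ such that, for every $\mathbf r$, the space $K$ has an $(\mathbf n,\mathbf r)$-sparse cover with nodes in $K$.*

**Proof.** Clearly 1 implies 2.

Assume 2, and take $\mathbf n$ from Proposition 2.4. Given $\mathbf r$, take the corresponding $f:K\to\ell_p$ and $\varepsilon$, and let $E$ be the closed span of $f(K)$. Approximate $f$ within $\varepsilon$ by a network, and replace its output vectors by sufficiently close vectors from the span of $f(K)$. This gives a finite set $F\subset K$ and a continuous family of signed measures $\mu_x$ on $F$ with $\|\mu_x(f)-f(x)\|<2\varepsilon$. By (C), the sets $V_y=\{x:y\in T(\mu_x)\}$ form a sparse cover. So 3 holds.

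Assume 3, and let $g\in C(K,E)$. Every neighbourhood of zero in $E$ contains a set $\{q<2\}$, where $q\ge0$ is continuous and subadditive, $q(0)=0$, and $q(av)\le q(v)$ for $|a|\le1$. Put $m_j=n_1\cdots n_j$, and choose $r_j\to0$ so that
$$\varrho(y,y')\le r_j\ \Longrightarrow\ q\big(g(y)-g(y')\big)\le2^{-j-1}/m_{j+1}.$$
Take an $(\mathbf n,\mathbf r)$-sparse cover and a subordinate partition of unity $(w_y)$.

Fix $x\in K$. Taking common refinements, we obtain nested partitions $\mathcal P_j$ of $T(x)$, $j\ge1$, each with at most $m_j$ members of diameter at most $r_j$. Choose a point $y_c$ in each member $c$, and put
$$v_0=g(x),\qquad v_j=\sum_{c\in\mathcal P_j}\Big(\sum_{y\in c}w_y(x)\Big)g(y_c).$$
The difference $v_{j+1}-v_j$ is a sum of at most $m_{j+1}$ terms $a\,(g(y)-g(y'))$ with $0\le a\le1$ and $\varrho(y,y')\le r_j$. Hence $q(v_{j+1}-v_j)\le2^{-j-1}$. For large $j$ the members of $\mathcal P_j$ are single points. Therefore
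$$q\Big(g(x)-\sum_{y\in F}w_y(x)g(y)\Big)\le1,\qquad x\in K .$$
By [1, Theorem 2.1], each of the finitely many functions $w_y$ is a uniform limit of scalar networks. Replacing them by sufficiently close networks gives a sum of the form (1.1) whose error lies in $\{q<2\}$. This proves 1. $\square$

**Remark.** A finite-dimensional compactum satisfies condition 3 with $n_j=\dim K+1$. The Hilbert cube satisfies it with $n_j=j$: project onto a face $I^d$ within $r_0/2$, and pull back a sufficiently fine cover of $I^d$ of order $d+1$. By Proposition 2.1, the compactum $M$ does not satisfy it.
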